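# Exact Fair Unlearning: Hard Constraints, Nonconvex Penalties, and the Cost of One Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair unlearning asks for a deletion mechanism whose output resembles a model retrained with a fairness penalty. Oesterling et al. (2024) give an $(\epsilon,\delta)$ guarantee for logistic regression with one convex penalty and Gaussian objective perturbation of scale $\sigma$. For the same learner, we give a mechanism with $\epsilon=\delta=0$. It also handles hard constraints and nonconvex penalties, including a direct penalty on equalized odds. In the original setting, with balanced groups and other parameters fixed, deleting $m$ of $n$ samples reads a summary of $O(d^2)$ numbers and, in expectation, $\tilde O(m^2/(\sigma n)+\sigma/n)$ stored samples. With a sufficiently large constant ridge parameter, $\tilde O(n/\sigma)$ samples suffice however large the weight on the original penalty and however small the minority group. We prove that this exponent is optimal among mechanisms that read their cache in order, even for a single approximate deletion.

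## 1 INTRODUCTION

A model trained on personal data may face two obligations. Its owner must honor deletion requests, and its errors must not fall disproportionately on a protected group. Retraining after every request meets the first obligation at a high cost, and *machine unlearning* seeks a cheaper route to the same result.

Fairness complicates this task because its penalties compare samples across groups. Oesterling et al. (2024) addressed the difficulty for the convex pairwise penalty of Berk et al. (2017). Their main theorem states that a Newton update leaves a gradient residual of order $1/n$ after one deletion, and converts this into $(\epsilon,\delta)$-indistinguishability from retraining. For small batches of $m$ deletions, $\epsilon$ is of order $m^2\sqrt{\log(1/\delta)}/(\sigma n)$.

That guarantee is approximate, and it requires convexity, which excludes penalties on the error rates themselves. It also relies on the optimum moving little. Under a strong penalty, one deletion can move the optimum by a constant, and the stated residual bound then fails (Appendix A.6).

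We address these limitations without changing the learner. Our mechanism samples from the law of the retrained model. It brackets the density of that law using increasingly accurate summaries of the data, and consults a larger summary only when a smaller one cannot decide whether to accept a proposal.

The contributions are as follows.

- We obtain exact unlearning at every noise level, with hard constraints and nonconvex penalties allowed (Theorem 1). The quantity that previously bounded the leakage $\epsilon$ now governs the expected number of samples read.
- We give cost bounds that are uniform in the weight of the pairwise penalty, including one that needs no stability of the optimum (Corollary 1).
- We show that unlearning preserves the law of every fairness metric, and we give an absolute equalized-odds bound (Theorem 2).
- We prove a nearly matching lower bound for one deletion under a strong penalty (Theorem 3).

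## 2 RELATED WORK

**Unlearning.** Certified methods for convex losses combine noise with Newton or gradient updates (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021). Later work treats high dimension (Zou et al., 2025), distant optima (Doikov and Koloskova, 2026), and continual deletion (Kuang and Xia, 2026). These certificates are approximate. Regehr et al. (2026) nearly determine the optimal statistical risk, using a mechanism that passes over the retained data.

Exact methods typically design the learner for deletion, through quantization, sharding, or noisy iterations that can be coupled by rejection sampling (Ginart et al., 2019; Bourtoule et al., 2021; Ullah et al., 2021; Ullah and Arora, 2023). Several of them also protect the internal state. We keep the objective-perturbed minimizer and, like Oesterling et al., protect the released model. Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds by decoding a secret from deletion requests. We use that strategy for a well-conditioned logistic model in which the fairness penalty exposes the secret.

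**Fairness.** Equalized odds (Hardt et al., 2016) is often relaxed to a convex penalty or a linear constraint (Berk et al., 2017; Donini et al., 2018). Penalties on predicted probabilities are closer to the criterion but are generally nonconvex (Lowy et al., 2022).

**Intersections.** Zhang et al. (2023) and Koch and Soll (2023) study disparities caused by unlearning. The closest theoretical work is Oesterling et al. (2024). We know of no earlier exact mechanism with sublinear data access for their learner or for its constrained and nonconvex versions.

Several of our tools are borrowed. Lazy rejection tests are Devroye's (1986) squeeze and series methods. The Jacobian density of a perturbed minimizer appears in Chaudhuri et al. (2011), and contact sets come from Alexandrov's maximum principle. Taylor expansions reduce data access in exact MCMC (Cornish et al., 2019). Our summaries adapt the discrepancy coresets of Karnin and Liberty (2019) and Phillips and Tai (2020). The step that joins these tools is a density bracket that needs no convexity of the objective (Lemma 4).

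## 3 PRELIMINARIES

A dataset $D$ has $n$ samples $(x_i,y_i,s_i)$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, label $y_i\in\{0,1\}$ and group $s_i\in\{a,b\}$. The groups have sizes $n_a,n_b$, and $n_{\min}=\min(n_a,n_b)$. A *cell* consists of the samples with a given pair $(s,y)$. It has size $n_{s,y}$, and $n_{\rm cell}$ is the smallest cell size. A request $R\subset D$ has size $m$ and leaves $D'=D\setminus R$, of size $n'$. We assume that no cell becomes empty.

Write $\psi(t)=\ln(1+e^t)$, and let $g=\psi'$ be the sigmoid. Constants $C$ are absolute unless stated otherwise.

**Unlearning.** A mechanism $M$ receives $R$ and may consult a cache prepared from $D$ during training.

**Definition 1 (Statistical indistinguishability; Guo et al., 2020).** $M$ is $(\epsilon,\delta)$-indistinguishable from a learner $A$ if, for all $D$, $R$ and measurable $S$,
$$\Pr[M\in S]\le e^\epsilon\Pr[A(D')\in S]+\delta,$$
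and the same holds with $M$ and $A(D')$ exchanged. It is *exact* if $\epsilon=\delta=0$.

**Fairness.** Consider the classifier that predicts $1$ with probability $g(\langle x,\theta\rangle)$. Let $p_{s,y}(\theta)$ be the mean of this probability over cell $(s,y)$, and let $G_y=p_{a,y}-p_{b,y}$.

**Definition 2 (Absolute equalized odds difference).** On a dataset $D$,
$$\mathrm{AEOD}_D(\theta)=\tfrac12\big(|G_0(\theta)|+|G_1(\theta)|\big).$$

## 4 EXACT FAIR UNLEARNING

### 4.1 Fair Loss Functions

For $\lambda,\sigma>0$ and a penalty $\Phi_D$, define
$$\mathcal L(\theta,D)=\sum_{i=1}^n\big[\psi(\langle x_i,\theta\rangle)-y_i\langle x_i,\theta\rangle\big]+\frac{n\lambda}{2}\|\theta\|^2+n\Phi_D(\theta),$$
$$A(D)=\arg\min_\theta\ \mathcal L(\theta,D)+\langle z,\theta\rangle,\qquad z\sim N(0,\sigma^2I).$$
This is the learner of Oesterling et al., on the scale used in their proof. We allow two kinds of penalty. For both, the minimizer exists and is almost surely unique (see the proof of Lemma 4).

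A **moment penalty** is determined by the sizes and the first two feature moments of the cells. It is nonnegative, vanishes at $0$, is $C^2$ on a linear subspace $V_D$, and equals $+\infty$ elsewhere. We require neither convexity nor derivative bounds. The *pairwise penalty* used by Oesterling et al. is an example:
$$\Phi_D(\theta)=\gamma\langle v_D,\theta\rangle^2,\qquad v_D=\frac1{n_an_b}\sum_{s_i=a,\ s_j=b}\mathbf 1[y_i=y_j](x_i-x_j).$$
Indeed, if $S_{s,y}$ is the sum of the features in a cell, then
$$v_D=\frac1{n_an_b}\sum_y\big(n_{b,y}S_{a,y}-n_{a,y}S_{b,y}\big).\tag{1}$$
We allow $\gamma=\infty$, meaning the constraint $\langle v_D,\theta\rangle=0$.

The **equalized-odds penalty** is $\Phi_D=\frac\gamma2(G_0^2+G_1^2)$, with $0<\gamma<\infty$ and $V_D=\mathbb R^d$. It is generally nonconvex. Put $\Lambda=1+\gamma$ for this penalty and $\Lambda=1$ for every moment penalty.

The mechanism needs a region containing the retrained model. Fix an *anchor* $\theta_0$ during training. We call $(\rho,\mu)$ a *localization* of $R$ if, for every $z$, every minimizer $\theta$ of $\mathcal L(\cdot,D')+\langle z,\cdot\rangle$ satisfies
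$$\|\theta-\theta_0\|\le\rho+\frac{\|z\|}{\mu n'}.$$

**Lemma 1 (Localizations).**

(a) For the pairwise penalty, let $\theta_0$ minimize $\mathcal L(\cdot,D)$ and put $v_{\min}=\min(\|v_D\|,\|v_{D'}\|)$. One may take $\mu=\lambda$ and
$$\rho=\frac{2m}{\lambda n}+\frac{12m}{\lambda n_{\min}}\min\Big\{\sqrt\gamma,\ \frac{\sqrt{1+1/\lambda}}{v_{\min}}\Big\}.$$

(b) For the equalized-odds penalty, suppose $\mathcal L(\theta,D)\ge\mathcal L(\theta_0,D)+n\mu\|\theta-\theta_0\|^2$ for all $\theta$. One may take this $\mu$ and $\rho=(2m/n+\gamma m/n_{\rm cell})/\mu$.

(c) For every penalty above, one may take $\theta_0=0$, $\rho=1/\lambda$ and $\mu=\lambda/2$.

### 4.2 The Exact Unlearning Algorithm

**Layered Cache.** Apart from cell moments, the objective depends on the data through at most five sums: that of $\psi(\langle x_i,\theta\rangle)$ over $D$, and those of $g(\langle x_i,\theta\rangle)$ over the cells. The cache begins with a *header* of $O(d^2)$ numbers. It holds the anchor, the moments, and the second-order Taylor polynomial of each sum at $\theta_0$.

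Level $0$ estimates each sum by its polynomial. For $1\le j\le J=\lceil\log_2n\rceil$, level $j$ adds the weighted Taylor remainders of at most $2^j$ stored samples per sum, chosen in Lemma 2. Level $J$ is exact.

**Density Brackets.** Given $R$, let $F=\mathcal L(\cdot,D')$, $V=V_{D'}$ and $q=\dim V$. If $q=0$, the mechanism returns $0$. Otherwise, form $F_j$ by using the level-$j$ estimates and subtracting the contributions of $R$ exactly. For a radius $r\le1$, set
$$K=\{\theta\in V:\|\theta-\theta_0\|\le r\},\qquad F_j^\pm=F_j\pm\frac{\eta_j}2\|\theta-\theta_0\|^2,\qquad\tau_j=2\eta_jr.$$
Here $\eta_j=C\Lambda\sqrt d\,nr2^{-j}$ for $j<J$, with the constant from Lemma 3, and $\eta_J=0$.

Take interiors and derivatives within $V$. The *contact set* of a $C^2$ function $H$ is
$$\Gamma(H)=\{\theta\in\operatorname{int}K:\ H(u)\ge H(\theta)+\langle\nabla H(\theta),u-\theta\rangle\ \text{ for all }u\in K\}.$$
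Define
$$w_{H,t}(\theta)=\det\nabla^2H(\theta)\cdot\mathbf 1\big[\theta\in\Gamma(H),\ \|\nabla H(\theta)\|\le t\big].$$

**Lazy Rejection Sampling.** Call $R$ *moderate* if $m\le n/2$ and, for the equalized-odds penalty, each cell keeps at least half its samples. Given a localization, the mechanism proceeds as follows.

1. Draw $B\sim\sigma\chi_{q+2}$ and set $r=\rho+2B/(\mu n')$. If $r>1$ or $R$ is not moderate, draw $z$ uniformly from the ball of radius $B$ in $V$ and return the minimizer of $F+\langle z,\cdot\rangle$. Otherwise let $i$ be the first level with $\tau_i\le B/q$, and write $w_j^\pm=w_{F_j^\pm,\,B\pm\tau_j}$ for $j\ge i$.
2. Draw $z$ uniformly from the ball of radius $B+\tau_i$ in $V$. Let $\theta$ minimize $F_i^++\langle z,\cdot\rangle$ over $K$. If $\theta\notin\operatorname{int}K$, repeat this step. Otherwise draw $U$ uniformly from $(0,w_i^+(\theta))$.
3. For $j=i,\dots,J$: if $U\le w_j^-(\theta)$, return $\theta$; if $U>w_j^+(\theta)$, go back to Step 2.

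**Runtime Complexity.** As in the definition of $A$, we assume real arithmetic and exact minimization. Step 2 runs at most three times in expectation. For the pairwise penalty with localization (a) or (c), all functions used in Steps 2 and 3 are strongly convex on $K$, so the contact tests are automatic. A test at level $j$ then costs $O((m+2^j)d^2+d^3)$ operations. For nonconvex penalties, Step 2 and the contact tests are global minimizations with $O(m+2^j)$ sample terms. In that case we bound data access and do not claim polynomial time.

Building the cache takes expected time $\mathrm{poly}(n,d)$, plus $n(\log n)^{O(d)}$ to verify it. Verification can be skipped by replacing $\sqrt d$ in $\eta_j$ with $\sqrt{d+\log(J/\delta)}$. The cache is then built in polynomial time and, with probability at least $1-\delta$, serves all requests exactly. Appendix A.5 gives two simpler caches that need no verification.

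### 4.3 Theoretical Guarantees

**Guarantee on Statistical Indistinguishability.** Let $Q$ count the stored samples that the mechanism reads, with repetition.

**Theorem 1 (Exact fair unlearning).** Consider any moment penalty or the equalized-odds penalty, and any $\lambda,\sigma>0$. For every $D$, $R$ and localization $(\rho,\mu)$, the output has exactly the law of $A(D')$, conditionally on the cache and on all earlier releases.

If $R$ is moderate, $\rho\le\frac12$ and $\sigma\le\mu n/(32\sqrt{d+\ln n})$, then
$$\mathbb EQ\le C\Lambda\log n\left(\frac{d\,n\rho^2}{\sigma}+\frac{d^2\sigma}{\mu^2n}\right)+n^{-3}.\tag{2}$$

The conditional statement covers requests chosen after seeing earlier models, with $R$ the union of the requests so far. The cache itself still depends on $D$ until it is rebuilt.

In the next statement, $\tilde O$ hides $\log n$, a polynomial in $d$, and dependence on $\lambda$ and $\mu$.

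**Corollary 1.** Let $m\ge1$, and assume the conditions of (2) for the corresponding part of Lemma 1.

(a) For the pairwise penalty with any $\gamma\in[0,\infty]$,
$$\mathbb EQ=\tilde O\left(\frac{m^2}{\sigma n}\Big(1+\frac{n^2}{n_{\min}^2}\min\{\gamma,v_{\min}^{-2}\}\Big)+\frac\sigma n\right).$$

(b) For the equalized-odds penalty with fixed $\gamma$, cells of size $\Omega(n)$ and the growth condition of Lemma 1(b), $\mathbb EQ=\tilde O(m^2/(\sigma n)+\sigma/n)$.

(c) If $\lambda\ge2$ and $\sigma\le n/(32\sqrt{d+\ln n})$, then every moderate request has
$$\mathbb EQ\le C\Lambda\, d\,\frac n\sigma\log n.$$
For moment penalties, this bound is independent of the penalty and of the group sizes.

To compare with Oesterling et al., take balanced groups and fixed $d,\lambda,\gamma$. At $\sigma=1$, one deletion is exact and reads a stored sample only with probability $\tilde O(1/n)$. At $\sigma=\sqrt n$, the noise moves the model by $O(n^{-1/2})$, the usual order of sampling error. A Newton certificate with $\epsilon$ of order $m^2/(\sigma n)$ then becomes uninformative beyond $m\approx n^{3/4}$. Our mechanism reads $\tilde O(1)$ samples at that point, and $\tilde O(\sqrt n)$ when a small constant fraction of the data is deleted.

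**Guarantee on Fairness.** Oesterling et al. compare the disparities of the unlearned and retrained models, with an additive error and a bounded-density assumption. Exactness gives equality in law without that assumption, and the nonconvex penalty bounds the disparity itself. Let $P_D$ denote the mean logistic loss on $D$ plus $\frac\lambda2\|\theta\|^2$.

**Theorem 2 (Fairness after unlearning).** Every measurable fairness metric has the same law at the output $\theta^-$ as at $A(D')$. For the equalized-odds penalty, put $\zeta=\sigma\sqrt d/n'$. Then
$$\mathbb E\big[\mathrm{AEOD}_{D'}(\theta^-)^2\big]\le\frac{\ln2+\zeta^2/(2\lambda)}{\gamma},$$
$$\mathbb E\,P_{D'}(\theta^-)\le\inf_{\mathrm{AEOD}_{D'}(\theta)=0}P_{D'}(\theta)+\frac{\zeta+2\zeta^2}{\lambda}.$$

**Trade-off between Fairness and Unlearning.** The cost $n/\sigma$ in Corollary 1(c) is far larger than that of one deletion under a mild penalty. We show that the increase is necessary in the following model.

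A *prefix mechanism* receives $R$ and the exact vector $A(D)$. It obtains all other information about $D$ by reading an initial segment of a bit string prepared during training. Its computation is unrestricted. This includes every mechanism that works from a bounded summary. It also includes ours on finitely encoded data with anchor $0$, when the levels are stored in order. It excludes random access to a table of precomputed answers.

**Theorem 3 (The cost of one deletion).** Fix $\alpha\in(0,1)$. There is a constant $C_\alpha$ such that, for all sufficiently large $n$ divisible by $4$ and all $1\le\sigma\le n^{1-\alpha}$, the following holds in some dimension $d\le n^\alpha$.

Take $\lambda=2$ and the pairwise penalty with $\gamma\in[C_\alpha n^2,\infty]$. Every prefix mechanism that is $(1,\frac1{10})$-indistinguishable for single deletions reads at least
$$(n/\sigma)^{1-\alpha}$$
bits in expectation, on some dataset with four equal cells and some single deletion.

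On the datasets in the proof, our exact mechanism reads $O(d^2(n/\sigma)\log n)$ bits in expectation. The two bounds match up to $n^{O(\alpha)}$ for every $\alpha>0$. All proofs are in the Appendix.

## 5 CONCLUSION

The objective-perturbed fair learner can be unlearned exactly with little access to its data, including under hard constraints and nonconvex penalties. When the optimum is stable, one deletion usually needs only the header. Under a strong penalty, the worst-case prefix cost is $n/\sigma$ up to the factors above. Our cost bounds leave open the case where the ridge is weak, the dimension is high and the optimum is unstable. Removing deleted samples from the cache at comparable cost is also open.

## A APPENDIX

### A.1 Proof of Theorem 1

We prove three lemmas, using the following published results.

- **Gram–Schmidt walk** (Bansal et al., 2018). Given vectors $v_i$ of Euclidean norm at most $1$, a polynomial-time algorithm samples signs $\varepsilon_i$ such that $\mathbb E\exp\langle u,\sum_i\varepsilon_iv_i\rangle\le\exp(20\|u\|^2)$ for all $u$.
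- **Banach's theorem** (1938). A symmetric multilinear form $T$ on a Euclidean space has operator norm $\|T\|=\sup_{\|u\|=1}|T(u,\dots,u)|$.
- **Area formula.** For a $C^1$ map $f$ from an open subset of $\mathbb R^q$ to $\mathbb R^q$ and a Borel subset $S$ of its domain, $\int_S|\det Df|=\int\#(S\cap f^{-1}(z))\,dz$.

**Lemma 2 (Layered summaries).** Let $\phi\in\{\psi,g\}$, and consider a sum of $N$ terms $\phi(\langle x_i,\theta_0+u\rangle)$. Its levels can be chosen so that level $j$ uses at most $2^j$ samples and its error $E_j(u)$ satisfies $E_j(0)=0$, $\nabla E_j(0)=0$ and
$$\|\nabla^2E_j(u)\|\le CN\min\{1,\sqrt d\,2^{-j}\}\,\|u\|\qquad(\|u\|\le1).$$
The error is zero when $j\ge1$ and $2^j\ge N$.

*Proof.* On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^{-t}\ge0$, so $|g(t)|\le1$. By Cauchy's estimate and $\psi'=g$, the second-order Taylor remainder of term $i$ is
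$$h_i(u)=\sum_{k\ge3}c_{ik}\langle x_i,u\rangle^k,\qquad|c_{ik}|\le(2/\pi)^k.$$
Since $|\phi'''|\le1$ on $\mathbb R$, we also have $\|\nabla^2h_i(u)\|\le\|u\|$.

*One halving.* Consider an even number $N_1\ge4$ of terms. Put $\beta=5/4$, $k_0=\lceil5\ln N_1\rceil$ and
$$f_i=\bigoplus_{k=3}^{k_0}\beta^kc_{ik}\,x_i^{\otimes k}.$$
Then $\|f_i\|^2\le\sum_{k\ge3}(5/(2\pi))^{2k}<1$. Pair the terms, run the walk on the vectors $(f_i-f_{i'})/2$, and give the two members of each pair opposite signs. The Gram matrix is computable in polynomial time, so the tensors need not be formed.

Let $T_k=\sum_i\varepsilon_ic_{ik}x_i^{\otimes k}$. For a unit vector $u$ and $3\le k\le k_0$, the guarantee of the walk gives
$$\Pr\big[\beta^k|T_k(u,\dots,u)|>t\big]\le2e^{-t^2/320}.$$
The unit sphere has a $1/(2k)$-net of size at most $(5k)^d$. By Banach's theorem and multilinearity, $\|T_k\|$ is at most twice the maximum of $|T_k(u,\dots,u)|$ over this net. A union bound with $t=C\sqrt{kd}$ shows that, with probability at least $1/2$,
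$$\|T_k\|\le2C\sqrt{kd}\,\beta^{-k}\qquad(3\le k\le k_0).$$
We check the inequalities on the nets and repeat until they hold. This is the verification of Section 4.2. Without it, taking $t=C\sqrt{k(d+\log(J/\delta))}$ makes all of the at most $5J$ halvings in the cache succeed with probability at least $1-\delta$.

For $k>k_0$, we always have $\|T_k\|\le N_1(2/\pi)^k\le\beta^{-k}$. Hence, for $\|u\|\le1$,
$$\Big\|\sum_i\varepsilon_i\nabla^2h_i(u)\Big\|\le\sum_{k\ge3}k^2\|T_k\|\,\|u\|^{k-2}\le C\sqrt d\,\|u\|.\tag{3}$$

*All levels.* Pad with zero remainders to $2^L\le2N$ terms, where $L\ge1$. Repeatedly keep the half with positive signs and double its weights. Passing from $2^{j+1}$ terms to $2^j$ changes the weighted sum by $2^{L-j-1}$ times a signed sum as in (3). Summing these changes gives the bound $CN\sqrt d\,2^{-j}\|u\|$. The total weight is at most $2N$, which gives the bound $CN\|u\|$, also at level $0$. Every $h_i$ vanishes at $0$ together with its gradient. $\square$

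**Lemma 3 (Convex brackets).** For a moderate request and $r\le1$, the functions $F_j^+-F$ and $F-F_j^-$ are convex on $K$, with gradients of norm at most $\tau_j$.

*Proof.* A moment penalty is computed exactly and cancels in $F_j-F$. We may therefore regard this difference as a function on the full ball of radius $r$ about $\theta_0$. We claim that its gradient vanishes at $\theta_0$ and that its Hessian has norm at most $\eta_j$. For the loss term, this is Lemma 2.

For the equalized-odds penalty, put $a_j=\min\{1,\sqrt d\,2^{-j}\}$. Each cell keeps half its samples, so the estimate of $G_y$ is $G_y+E$, where $E$ and $\nabla E$ vanish at $\theta_0$ and
$$|E|,\ \|\nabla E\|,\ \|\nabla^2E\|\le Ca_jr.$$
The function $G_y$ and its first two derivatives are bounded by $1$. By the product rule and $a_jr\le1$, the Hessian of $2G_yE+E^2$ has norm at most $Ca_jr$. Multiplying by $n'\gamma/2$ and summing over $y$ proves the claim.

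Thus the Hessians of $F_j^+-F$ and $F-F_j^-$ lie between $0$ and $2\eta_jI$, and their gradients vanish at $\theta_0$. Both conclusions follow on the ball, and they persist on restriction to $V$. $\square$

**Lemma 4 (Exact sampling from brackets).** Let $F$ be $C^2$ on $V$, and let $K$ be compact and convex. Suppose that for every $\|z\|\le B$ the function $F+\langle z,\cdot\rangle$ attains its minimum, and does so only in $\operatorname{int}K$. Suppose the $C^2$ functions $F_j^\pm$ satisfy the conclusion of Lemma 3 with $\tau_0\ge\dots\ge\tau_J=0$.

Then Steps 2 and 3 sample the minimizer of $F+\langle z,\cdot\rangle$ for $z$ uniform on the ball of radius $B$. The expected number of rounds is less than $3$. For each $j\ge0$, the expected number of rounds that consult level $j+1$ is at most $6q\tau_j/B$.

*Proof.* Let $\omega$ be the volume of the unit ball of $V$.

*Densities.* For a $C^2$ function $H$, the map $z\mapsto\min_K(H+\langle z,\cdot\rangle)$ is finite and concave, and every minimizer is a supergradient. The minimizer $m_H(z)$ is therefore unique for almost every $z$. The same argument on $V$ applies to the learner, whose objective grows at least quadratically.

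An interior point $\theta$ is a minimizer exactly when $\theta\in\Gamma(H)$ and $z=-\nabla H(\theta)$. On $\Gamma(H)$, the Hessian is positive semidefinite. The area formula gives, for Borel $S$,
$$\int_Sw_{H,t}=\operatorname{vol}\{z:\|z\|\le t,\ m_H(z)\in S\cap\operatorname{int}K\}.\tag{4}$$
In particular, with $w=w_{F,B}$, the target density is $w/(\omega B^q)$.

*Pointwise order.* Suppose $H'-H$ is convex on $K$, with gradient norm at most $\tau$. Adding the two supporting inequalities gives $\Gamma(H)\subseteq\Gamma(H')$. On $\Gamma(H)$ we have $\nabla^2H'\succeq\nabla^2H\succeq0$, so the determinants are ordered. Hence $w_{H,t}\le w_{H',t+\tau}$. For $j\ge i$, this yields
$$w_j^-\le w\le w_j^+,\tag{5}$$
with equality throughout at $j=J$.

*Total masses.* By (4), $\int w_j^+\le\omega(B+\tau_j)^q$. Now let $\|z\|\le B-\tau_j$, let $\theta$ minimize $F_j^-+\langle z,\cdot\rangle$ over $K$, and put $W=F-F_j^-$. By convexity, $\theta$ also minimizes $W-\langle\nabla W(\theta),\cdot\rangle$ over $K$. It therefore minimizes the sum
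$$F+\langle z-\nabla W(\theta),\cdot\rangle$$
over $K$. This linear term has norm at most $B$, so the hypothesis forces $\theta\in\operatorname{int}K$. By (4), $\int w_j^-=\omega(B-\tau_j)^q$. Consequently,
$$\int(w_j^+-w_j^-)\le2q\tau_j\,\omega(B+\tau_j)^{q-1}.\tag{6}$$

*The sampler.* Put $Z=\omega(B+\tau_i)^q$. In one round, $(\theta,U)$ has subprobability density $1/Z$ on $\{0<U<w_i^+(\theta)\}$, by (4). By (5), the round accepts exactly when $U\le w(\theta)$. The accepted point thus has density proportional to $w$. The expected number of rounds is $(1+\tau_i/B)^q\le(1+1/q)^q<3$.

For $j\ge i$, a round reaches level $j+1$ only if $w_j^-(\theta)<U\le w_j^+(\theta)$. By (6), this has probability at most $2q\tau_j/B$, and Wald's identity gives the claimed bound. For $j=i-1$, the choice of $i$ gives $6q\tau_j/B>6$, which exceeds the expected number of rounds. Levels below $i$ are not consulted. $\square$

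**Proof of Theorem 1.** Only the projection of the noise onto $V$ affects $A(D')$. If $B\sim\sigma\chi_{q+2}$ and $z$ is uniform on the ball of radius $B$ in $V$, then $z$ has density proportional to
$$\int_{\|z\|}^\infty t^{-q}\,t^{q+1}e^{-t^2/(2\sigma^2)}\,dt=\sigma^2e^{-\|z\|^2/(2\sigma^2)}.$$
It therefore suffices to sample correctly given $B$. The fallback in Step 1 does so directly. Otherwise, the localization places all relevant minimizers strictly within distance $r$ of $\theta_0$, and Lemmas 3 and 4 apply. The argument holds for every verified cache and uses fresh randomness, which proves the conditional statement.

Level $j$ has at most $5\cdot2^j$ samples. When $r\le1$, Lemma 4 gives
$$\mathbb E[Q\mid B]\le\sum_{j<J}5\cdot2^{j+1}\,\frac{6q\tau_j}B\le C\Lambda Jq\sqrt d\,\frac{nr^2}B.$$
We have $\mathbb EB^{-2}=1/(q\sigma^2)$ and $\mathbb EB^2=(q+2)\sigma^2$. Hence
$$\mathbb E\frac{r^2}B\le\frac{2\rho^2}{\sigma\sqrt q}+\frac{8\sigma\sqrt{q+2}}{(\mu n')^2}.$$
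With $q\le d$ and $n'\ge n/2$, this gives the main term of (2).

Finally, $r>1$ implies $B>\mu n/8$, and so $B^2/\sigma^2>16(d+\ln n)$. Since $\mathbb Ee^{B^2/(4\sigma^2)}=2^{(q+2)/2}$, this event has probability at most $n^{-4}$. The fallback reads at most $n$ samples. $\square$

For the convexity claim in Section 4.2, observe that $j\ge i$ implies $2\eta_j\le B/(qr)\le\mu n'/2$. If the penalty is convex and $\mu\le\lambda$, both $F_j^\pm$ are therefore $\lambda n'/2$-strongly convex on $K$.

### A.2 Proofs of Lemma 1 and Corollary 1

Write $f_D=P_D+\Phi_D$. Removing a fraction $t$ of a collection of vectors changes its mean by at most $t$ times its diameter. In particular,
$$\|\nabla P_{D'}-\nabla P_D\|\le2m/n.\tag{7}$$

*Part (c).* By convexity, the mean logistic loss is at least $\ln2-\|\theta\|/2$. Comparing a perturbed minimizer with $0$ gives $\frac\lambda2\|\theta\|^2\le(\frac12+\|z\|/n')\|\theta\|$, as required.

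*Part (a).* By strong convexity, the noise moves the minimizer by at most $\|z\|/(\lambda n')$. It remains to bound $\|\theta'-\theta_0\|$, where $\theta'$ minimizes $f_{D'}$. We may assume $0<\gamma<\infty$, since the minimizers converge at both endpoints.

Write $v=v_D$, $v'=v_{D'}$ and $\nu=\|v'-v\|$. The vector $v$ averages vectors of norm at most $2$ over pairs, and the request removes at most a fraction $m/n_{\min}$ of the pairs. Thus $\nu\le4m/n_{\min}$.

Averaging the Hessian along the segment gives $\theta'-\theta_0=-H^{-1}\nabla f_{D'}(\theta_0)$, where $H=H_0+2\gamma v'v'^{\top}$ and $\lambda I\preceq H_0\preceq(\lambda+1)I$. Since $\nabla f_D(\theta_0)=0$,
$$\nabla f_{D'}(\theta_0)=\nabla(P_{D'}-P_D)(\theta_0)+2\gamma\langle v'-v,\theta_0\rangle v'+2\gamma\langle v,\theta_0\rangle(v'-v).\tag{8}$$
By (7), the first term contributes at most $2m/(\lambda n)$ to $\|\theta'-\theta_0\|$.

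Comparison with $0$ gives $\frac\lambda2\|\theta_0\|^2+\gamma\langle v,\theta_0\rangle^2\le1$. Part (c), applied to $D$, gives $\|\theta_0\|\le1/\lambda$, so $\|\nabla P_D(\theta_0)\|\le2$. Together with stationarity, these imply
$$\|\theta_0\|\le\min\{\sqrt{2/\lambda},\,1/\lambda\},\qquad2\gamma|\langle v,\theta_0\rangle|\le2\min\{\sqrt\gamma,\,1/\|v\|\}.$$
Put $c=v'^{\top}H_0^{-1}v'\ge\|v'\|^2/(\lambda+1)$. The Sherman–Morrison formula gives
$$2\gamma\|H^{-1}v'\|\le\frac{2\gamma\sqrt{c/\lambda}}{1+2\gamma c}\le\min\Big\{\sqrt{\frac\gamma{2\lambda}},\ \frac{\sqrt{1+1/\lambda}}{\|v'\|}\Big\}.$$
The last two terms of (8) therefore contribute at most $\frac{3\nu}\lambda\min\{\sqrt\gamma,\sqrt{1+1/\lambda}/v_{\min}\}$.

*Part (b).* Removing a fraction $t$ of a cell changes $p_{s,y}$ by at most $t$ and its gradient by at most $t/2$. Since $|G_y|\le1$ and $\|\nabla G_y\|\le\frac12$, we obtain $\|\nabla\Phi_{D'}-\nabla\Phi_D\|\le\gamma m/n_{\rm cell}$. For a perturbed minimizer $\theta$, this and (7) give
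$$\mu\|\theta-\theta_0\|^2\le f_D(\theta)-f_D(\theta_0)\le\Big(\frac{2m}n+\frac{\gamma m}{n_{\rm cell}}+\frac{\|z\|}{n'}\Big)\|\theta-\theta_0\|.$$

Corollary 1 follows by substitution into (2). In part (c), we use $\rho\le\frac12$, $\mu\ge1$ and $d\sigma^2\le n^2$. $\square$

### A.3 Proof of Theorem 2

The first statement follows from Theorem 1. For the others, it suffices to consider $\theta=A(D')$. Comparison with $0$ gives
$$\Phi_{D'}(\theta)\le\ln2-\frac\lambda2\|\theta\|^2-\frac{\langle z,\theta\rangle}{n'}\le\ln2+\frac{\|z\|^2}{2\lambda n'^2}.$$
By Cauchy–Schwarz, $\mathrm{AEOD}_{D'}^2\le\Phi_{D'}/\gamma$. Taking expectations proves the disparity bound.

If a fixed $\theta^\circ$ has zero disparity, then $P_{D'}(\theta)\le P_{D'}(\theta^\circ)+\langle z,\theta^\circ-\theta\rangle/n'$. Take expectations, using $\mathbb Ez=0$ and the bound $\|\theta\|\le(1+2\|z\|/n')/\lambda$ from Lemma 1(c). $\square$

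### A.4 Proof of Theorem 3

We hide independent bits in the dataset. Each of a fixed list of deletions changes the fairness penalty so that retraining reveals one bit.

**The datasets.** Fix an odd $k\ge3$ with $2/(2k-1)<\alpha$. Constants in this proof may depend on $k$. For an integer $p\ge2$, let
$$\mathcal C=\Big\{w\in\mathbb Z_p^k:\sum_lw_l=0\Big\},\qquad N=|\mathcal C|=p^{k-1}.$$
Distinct words of $\mathcal C$ differ in at least two positions. Use dimension $d=kp+2$, with orthonormal basis $e_\circ$, $e_*$ and $e_{l,c}$ for $l\in[k]$, $c\in\mathbb Z_p$.

Fix a small dyadic constant $\kappa>0$ and an integer $L\ge1$. For $\xi\in\{\pm1\}^{\mathcal C}$, form four cells of size $n/4$.

- Every sample with label $0$ has feature $-e_\circ$.
- Cell $(a,1)$ contains $\kappa(\varepsilon_0e_\circ+\sum_l\varepsilon_le_{l,w_l})$ for each $w\in\mathcal C$ and $\varepsilon\in\{\pm1\}^{k+1}$.
- Cell $(b,1)$ contains $L$ copies of $\kappa(\xi_w\varepsilon_1\cdots\varepsilon_k\,e_*+\sum_l\varepsilon_le_{l,w_l})$ for each $w\in\mathcal C$ and $\varepsilon\in\{\pm1\}^k$.

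Pad the last two cells with zero features. This is possible if $2^{k+1}LN\le n/4$. Their features sum to zero, so (1) gives $v_D=0$.

Request $w$ deletes the sample $x^w=\kappa(e_\circ+\sum_le_{l,w_l})$ from cell $(a,1)$. It does not depend on $\xi$. By (1), it leaves $v_{D'}=-x^w/(n-2)$. Fix this request, put $f=\mathcal L(\cdot,D')/n'$, and let $\hat\theta$ minimize $f$.

**The deletion moves $k$ coordinates by a constant.** Omitting the losses of the samples with label $1$ leaves
$$f_0(\theta)=\beta\psi(-\theta_\circ)+\|\theta\|^2+\gamma'\Big(\theta_\circ+\sum_l\theta_{l,w_l}\Big)^2.$$
Here $\beta=n/(2n')\in[\frac12,1]$, and $\gamma'=\gamma\kappa^2/(n-2)^2\ge1$ if we take $C_\alpha=\kappa^{-2}$. The minimizer of $f_0$ has $\theta_\circ=t$ and $\theta_{l,w_l}=-u$ for all $l$, where
$$u=\frac t{k+1/\gamma'},\qquad2t+2u=\beta g(-t).$$
These equations also hold for $\gamma'=\infty$. They give $0<t\le\frac14$, then $t\ge g(-\frac14)/8>\frac1{20}$, and hence $u\ge1/(20(k+1))$.

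The gradient of $f-f_0$ has norm at most $\kappa\sqrt{k+1}$. By strong convexity, the two minimizers are within half that distance of each other. For small enough $\kappa$,
$$-1\le\hat\theta_{l,w_l}\le-\frac1{40(k+1)}\qquad(l\in[k]).\tag{9}$$

**The other word coordinates vanish.** Let $W$ be the span of $e_\circ,e_*,e_{1,w_1},\dots,e_{k,w_k}$. At any $\theta\in W$, consider the derivative of the loss in a direction $e_{l,c}$ with $c\ne w_l$. Only words $w'$ with $w'_l=c$ contribute, and none of their samples was deleted.

In cell $(a,1)$, flipping $\varepsilon_l$ preserves the logit and negates the contribution. In cell $(b,1)$, choose another position $l'$ with $w'_{l'}\ne w_{l'}$. Flipping both $\varepsilon_l$ and $\varepsilon_{l'}$ again preserves the logit and negates the contribution. The derivative is therefore zero. Since $v_{D'}\in W$, the minimizer over $W$ satisfies the global optimality condition, also when $\gamma=\infty$. Thus $\hat\theta\in W$.

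**One coordinate reveals $\xi_w$.** Let $\bar\theta$ be $\hat\theta$ with its $e_*$ coordinate set to zero. In $\partial_*f(\bar\theta)$, each word $w'\ne w$ cancels by flipping a sign at a position where it differs from $w$. With $t_l=\kappa\hat\theta_{l,w_l}$, what remains is
$$\partial_*f(\bar\theta)=\frac{\kappa L\xi_w}{n'}\sum_{\varepsilon}\varepsilon_1\cdots\varepsilon_k\,g\Big(\sum_l\varepsilon_lt_l\Big)=\frac{\kappa L\xi_w}{n'}\int_{-t_1}^{t_1}\!\!\cdots\!\int_{-t_k}^{t_k}g^{(k)}\Big(\sum_lu_l\Big)\,du,$$
where the integrals are oriented.

We have $g(t)=\frac12+\frac12\tanh(t/2)$, and all odd Taylor coefficients of $\tanh$ are nonzero. Choose $\kappa$ so small that $g^{(k)}(t)/g^{(k)}(0)\ge\frac12$ for $|t|\le k\kappa$. By (9), the derivative above has magnitude at least $c_1L/n$ for a constant $c_1>0$. Its sign is $\xi_w$ times a sign depending only on $k$.

Along the line through $\bar\theta$ in direction $e_*$, the function $f$ is convex, has second derivative at most $3$, and is minimized at $\hat\theta$. Hence $|\hat\theta_*|\ge c_1L/(3n)$, and the sign of $\hat\theta_*$ determines $\xi_w$.

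The noise moves the minimizer by at most $\|z\|/n$, and $\|z\|\le10\sigma\sqrt d$ with probability at least $0.99$. Set $L=\lceil31\sigma\sqrt d/c_1\rceil$. The sign of the $e_*$ coordinate of $A(D')$ then decodes $\xi_w$ with error probability at most $0.01$.

**Counting information.** Let $\xi$ be uniform. Suppose the mechanism reads at most $T$ bits in expectation for each of these datasets and requests. Let $Y$ consist of $A(D)$ and the first $\lceil10T\rceil$ bits of the cache, padded if necessary. By Definition 1 and Markov's inequality, each $\xi_w$ can be decoded from $Y$ with error at most $0.01e+0.1+0.1<\frac14$. Independence of the bits and Fano's inequality give
$$I(\xi;Y)\ge\sum_wI(\xi_w;Y)\ge0.18N,$$
measured in bits.

The model $A(D)$ carries little of this information. Because $v_D=0$, the map $z\mapsto A(D)$ is a diffeomorphism with inverse $-\nabla\mathcal L(\cdot,D)$, and $\nabla^2\mathcal L\preceq3nI$. Since $\sigma\ge1$, the differential entropy satisfies
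$$h(A(D)\mid\xi)\ge\tfrac d2\log_2(2\pi e)-d\log_2(3n).$$
Lemma 1(c) gives $\mathbb E\|A(D)\|^2\le\frac12+2d\sigma^2/n^2\le d$ for large $n$, so $h(A(D))\le\frac d2\log_2(2\pi e)$. Thus $I(\xi;A(D))\le d\log_2(3n)$, and
$$\lceil10T\rceil\ge0.18N-d\log_2(3n).\tag{10}$$

**Parameters.** Put $X=n/\sigma\ge n^\alpha$ and $p=\lfloor c_2X^{2/(2k-1)}\rfloor$. Since $LN=O(\sigma p^{k-1/2})$, a small $c_2>0$ ensures $2^{k+1}LN\le n/4$. For large $n$,
$$d=O\big(X^{2/(2k-1)}\big)\le n^\alpha,\qquad N=\Theta\big(X^{1-1/(2k-1)}\big),\qquad d\log n=o(N).$$
Now (10) gives $T\ge X^{1-\alpha}$. $\square$

For the matching upper bound, use anchor $0$. On these datasets the header can be encoded in $O(d^2\log n)$ bits and each sample in $O(d)$ bits. The prefix through level $j$ has $O(2^j)$ samples, and Corollary 1(c) applies for large $n$. This gives $O(d^2(n/\sigma)\log n)$ bits in expectation.

### A.5 Two Simpler Caches

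Both variants apply Lemma 4 with just two levels, the second being the full dataset. We assume a moderate request and the bound on $\sigma$ in Theorem 1.

**Taylor header only.** This cache takes $O(nd^2)$ time to build, given the anchor. It requires only that the loss have a Lipschitz second derivative, as in Oesterling et al. The proof of Lemma 3 gives $\tau_0=O(\Lambda nr^2)$. Given a localization with $\rho\le\frac12$, the mechanism is exact and opens the dataset with probability
$$O\Big(\Lambda\Big[\frac{\sqrt d\,n\rho^2}{\sigma}+\frac{d^{3/2}\sigma}{\mu^2n}\Big]\Big)+n^{-4}.$$

**Any ridge parameter in fixed dimension.** Fix $d$ and $\lambda>0$, and use Lemma 1(c). Take $r=1+1/\lambda$, and fall back to retraining only when $B>\mu n'/4$. By Bernstein's theorem, a function analytic near an interval has polynomial approximations whose error decays geometrically in the degree. For $\phi\in\{\psi,g\}$, approximate $\phi''$ within $n^{-5}$ on $[-r,r]$ using degree $O(\log n)$, and integrate twice, matching $\phi(0)$ and $\phi'(0)$.

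The resulting sums are determined by $O(\log^dn)$ moments, as in Huggins et al. (2017), and we use them as level $0$. The proof of Lemma 3 gives $\tau_0=O(\Lambda n^{-4})$. The mechanism is therefore exact with $\mathbb EQ=O(\Lambda n^{-2})$ for $\sigma\ge1/n$, with no stability assumption.

### A.6 The Newton Residual under a Strong Penalty

For balanced groups, Theorem 1 of Oesterling et al. states a residual bound of order $1/n$ that does not depend on $\gamma$. Its proof drops a factor $\gamma$ when bounding the update. The following example shows that no such bound holds uniformly in $\gamma$.

Take $d=1$, $\lambda=2$ and four equal cells. Give every sample with label $0$ the feature $-1$. Give cell $(a,1)$ one feature $+1$ and one feature $-1$, and set all other features to zero. Then $v_D=0$. For any fixed noise value, the trained parameter $t$ converges, as $n\to\infty$, to the positive solution of $g(-t)=4t$.

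Delete the sample with feature $+1$. Now $v_{D'}\ne0$, so the Newton iterate tends to $0$ as $\gamma\to\infty$. The linear and quadratic terms of the objective leave no Taylor remainder. The gradient at the iterate therefore tends to
$$\Big(\frac n2+1\Big)\big[g(0)-g(t)+tg'(t)\big].$$
By strict concavity of $g$ on $[0,\infty)$, this has magnitude $\Theta(n)$.
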